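# Spikes and the Worst-Case Complexity of Overcomplete Dictionary Learning with Independent Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** Dictionary learning asks for the $r$ unit columns of a matrix $D$, given signals $y=Dx$. Au-Yeung and Zanotti observed that one dominant coefficient in $x$ can make alternating minimization unnecessary. We show that, for independent coefficients with a common symmetric law, such spikes govern the worst-case difficulty of the problem. Let $S=\mathbb E(\|x\|_\infty/\|x\|_2)^{2\log r}$, consider dictionaries with $\|D\|^2\le r/\log r$, and suppose that $n$ signals are observed to precision $1/n$. Every estimator needs $n>(r/S)^c$ for constant accuracy in the worst case, even under any fixed positive bound on the coherence. Conversely, if $S\ge r^{-(1-\gamma)\log r}$ for a fixed $\gamma>0$, a non-iterative procedure tuned to the law reaches any fixed accuracy with $(r/S)^C$ signals and operations. This range of $S$ is essentially optimal. A modified index gives the same result with no bound on $\|D\|$.

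**Keywords** Dictionary learning · Sample complexity · Independent component analysis

## 1 Introduction and Motivation

Many signals are superpositions of elementary waveforms, called atoms. Since the work of Olshausen and Field (1996), it has been common to learn the atoms from the signals. The difficulty of doing so depends on the geometry of the atoms and on the process that combines them. This article is about the second dependence.

**Example 1** An electrode array hears many more neurons than it has channels. Most of its readings mix weak contributions from many cells, but occasionally one cell stands out. How strong and how frequent must these occasions be if we are to identify every cell? Could a better algorithm do without them?

**Dictionary learning.** A dictionary is a matrix $D\in\mathbb R^{d\times r}$, $d\le r$, whose columns $a_1,\dots,a_r$ are unit vectors. Its coherence is $\max_{i\ne j}|\langle a_i,a_j\rangle|$, and $\|D\|$ is its operator norm. A finite set of unit vectors *recovers $D$ within $\epsilon$* if, up to sign, every atom is within distance $\epsilon$ of a member of the set, and every member is within $\epsilon$ of an atom.

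Au-Yeung and Zanotti (2020) asked whether some data generating process allows recovery by an initialization step alone. They proposed a spiked model, in which a signal has one coefficient $\beta$ and $s-1$ coefficients $\pm\alpha$, with $\beta^2$ at least of order $\alpha^2s$. They left the search for other such processes open. We ask the general question: given the law of the coefficients, how many signals and how much time does recovery take?

The answer involves one number. Write $L=\log r$. For $x\ne0$, let
$$R(x)=\|x\|_2^2/\|x\|_\infty^2-1,$$
the ratio of the energy outside the largest coefficient to the energy in it. For $1\le k\le L$, define the *spike index* $S_k$ and the exponent $\Lambda$ by
$$S_k=\mathbb E\Big[\Big(1+\frac Lk R(x)\Big)^{-L};\,x\ne0\Big],\qquad \Lambda=\log(r/S_k).\tag{1}$$
In particular, $S_L$ is the number $S$ of the abstract.

Let $\mathcal D_k$ be the class of dictionaries with $\|D\|^2\le r/k$. The class $\mathcal D_1$ contains every dictionary. The class $\mathcal D_L$ contains every dictionary with $\|D\|^2\le 2r/d$ and $d\ge2L$.

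### 1.1 Main Contributions

The following statements concern independent coefficients with a common symmetric law, under the assumptions of Sect. 1.2. Theorem 1 is the precise version.

(1) We determine the worst-case sample complexity and running time on $\mathcal D_k$, for fixed accuracy, up to a polynomial. Both are $(r/S_k)^{\Theta(1)}$ whenever $S_k\ge r^{-(1-\gamma)L}$. The lower bound holds without this restriction. No sparsity, moment or incoherence condition is imposed.

(2) We characterize the processes for which polynomially many signals, at inverse-polynomial precision, suffice on $\mathcal D_k$. They are those for which $R(x)=O(k/L)$ with inverse-polynomial probability. For all of them, polynomial time suffices as well, without alternating minimization.

(3) For laws with a sufficiently regular density, the lower bound holds for exact data. For example, Laplace coefficients require $r^{\Omega(\log r)}$ noiseless signals in the worst case, even when the coherence is at most $0.01$.

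### 1.2 Model Assumptions

(M1) The vectors $x_1,\dots,x_n$ are independent copies of $x\in\mathbb R^r$. The entries $x(j)$ are independent copies of a symmetric random variable $\xi$. Its law $\nu$ may depend on $r$ and is known to the learner.

(M2) Units are chosen so that $1$ is a median of $\|x\|_2$. This is possible whenever more than half of the coefficient vectors are non-zero.

(M3) We observe $y_i=Dx_i+e_i$. The errors satisfy $\|e_i\|_2\le1/n$ and may depend arbitrarily on $D$ and the coefficients.

Assumption (M3) amounts to reading the data to $O(\log n)$ digits. Real arithmetic, elementary functions and Gaussian draws have unit cost. The letters $C,c$ denote positive constants that may change from line to line and do not depend on $r,k,\nu$ or $D$. Throughout, $r$ is large in terms of these constants.

### 1.3 Related Work

The starting point is Au-Yeung and Zanotti (2020), who adapt the clustering method of Agarwal et al. (2014); see also Arora et al. (2014). These methods need the coherence to decrease with the sparsity. Barak et al. (2015) and Ma et al. (2016) dispense with incoherence, but their polynomial guarantees take $\|D\|$ to be bounded. Novikov and White (2023) treat random dictionaries, and Christie et al. (2026) analyze orthogonal ones. On such smaller classes, recovery can be easier than in the worst case studied here.

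Model (M1) is also the model of independent component analysis. Goyal et al. (2014) solve the overcomplete problem at a cost exponential in the order of a tensor that must have full rank. Anderson et al. (2015) treat heavy tails for square matrices. Anderson et al. (2014) prove an exponential lower bound in low dimension, using Poisson sources and Gaussian noise, and Goyal et al. ask whether the Gaussian component can be removed. Contribution (3) is a superpolynomial, though not exponential, bound with no such component. Xiao et al. (2026) study the difficulty of estimating equally spaced columns. We know of no earlier matching bounds for a general coefficient law.

Several of our ingredients have precedents.

- The logarithm of the characteristic function is used by Yeredor (2000) and Goyal et al. (2014). Kalavasis et al. (2026) give Fourier algorithms for mixtures.
- The test polynomial $\sum_j\langle a_j,u\rangle^m$, and the isolation of an atom by a Gaussian direction, appear in Barak et al. (2015) and Ma et al. (2016).
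- Reading directions from the largest observations is standard in extreme value theory (Avella Medina et al. 2021).
- Proposition 3 is a quantitative relative of the theorem of Marcinkiewicz (1939).
- Moment matching in logarithmic dimension underlies the lower bound of Regev and Vijayaraghavan (2017) for Gaussian mixtures. There, Gaussian noise hides the difference between two models. Here the other atoms must hide it, whatever the law of their coefficients.

## 2 Constructing a Dictionary Without Alternating Minimization

Like the procedure of Au-Yeung and Zanotti, ours proposes candidates and then verifies them. Define
$$F(v)=1-\mathbb E\cos v\xi,\qquad f(v)=-\log\max\{1-F(v),\tfrac12\},\qquad \psi(t)=\sum_{j=1}^r f(\langle a_j,t\rangle).$$
If $F(\langle a_j,t\rangle)\le\frac12$ for all $j$, then $\mathbb E\cos\langle t,Dx\rangle=e^{-\psi(t)}$. We therefore estimate $\psi$ by
$$\widehat\psi(t)=-\log\max\Big\{\frac1n\sum_{i=1}^n\cos\langle t,y_i\rangle,\ \frac1n\Big\}.$$

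Let $H_l$ be the orthonormal Hermite polynomials for the standard Gaussian law. Fix a scale $\tau>0$ and expand $f(\tau v)=\sum_lc_lH_l(v)$. The odd coefficients vanish, and $\sum_l c_l^2\le1$. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$. For every unit vector $u$,
$$\mathbb E\big[\psi(\tau g)H_m(\langle u,g\rangle)\big]=c_m\sum_j\langle a_j,u\rangle^m.\tag{2}$$
For $0\le\rho<1$, Gaussian integration by parts gives, in $L^2$,
$$G_\rho(g):=\frac{\mathbb E_{g'}\big[\psi\big(\tau\rho g+\tau\sqrt{1-\rho^2}\,g'\big)g'\big]}{\sqrt{1-\rho^2}}=\sum_ja_j\sum_{l\ge1}c_l\sqrt l\,\rho^{l-1}H_{l-1}(\langle a_j,g\rangle).\tag{3}$$
Polynomial interpolation in $\rho$ therefore gives an estimate of
$$W(g)=\sum_jH_{m-1}(\langle a_j,g\rangle)\,a_j.$$

In the algorithms, every Gaussian expectation is replaced by an average over fresh draws, and $\psi$ is replaced by $\widehat\psi$. The parameters are chosen in Sects. 4 to 6. They depend on $\nu$ but not on $D$.

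**Algorithm 1** Verifying a unit vector $u$.

1. Estimate $\sum_j\langle a_j,u\rangle^m$ from (2).
2. Accept $u$ if the estimate is at least $\vartheta/2$.

**Algorithm 2** Constructing the dictionary.

1. If $\nu$ is very heavy (Definition 1), return the directions of those of the first $n_0$ signals whose norms reach a threshold, and stop.
2. If $m>C_1\Lambda$, take as candidates the directions of the non-zero signals among the first $n_0$.
3. If $m\le C_1\Lambda$, take as candidates the directions of the estimates of $W(g)$, for $n_0$ independent draws of $g$.
4. Return the candidates accepted by Algorithm 1.

## 3 Data Generating Processes

Before the proofs, we compute $\Lambda$ in three cases. The index does not change when $\xi$ is rescaled.

**Example 2** (Sparse signs) Let $\xi=\pm1$ with total probability $s/r$, and $\xi=0$ otherwise, where $1\le s\le r^{1-2\gamma}$. If $x$ has $J\ge1$ non-zero entries, then $R(x)=J-1$. We have $\mathbb P(J=1)\ge e^{-2s}$, $\mathbb P(1\le J\le3s)\ge\frac14$ and $\mathbb P(J\le s/2)\le e^{-s/8}$. Hence
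$$\max\{e^{-2s},\tfrac14(3Ls)^{-L}\}\le S_k\le e^{-s/8}+(s/2)^{-L},$$
and $\Lambda\asymp L+\min\{s,L\log s\}$. The complexity is polynomial for $s=O(L)$. It is $e^{\Theta(s)}$ for $L\le s\le L\log L$, and $r^{\Theta(\log s)}$ beyond that.

**Example 3** (The spiked model with independent entries) Let $\xi=\pm\beta$ with total probability $1/r$, let $\xi=\pm\alpha$ with total probability $s/r$, and let $\xi=0$ otherwise. Suppose that $\beta>\alpha>0$ and $L^3\le s\le r^{1-2\gamma}$. Then $R(x)\le3s\alpha^2/\beta^2$ with constant probability, and $R(x)\ge s\alpha^2/(3\beta^2)$ except with probability $e^{-s/8}$. Therefore
$$\Lambda\asymp L\log\Big(2+\frac Lk\cdot\frac{\alpha^2s}{\beta^2}\Big).$$
On $\mathcal D_L$, polynomial recovery is possible exactly when $\beta^2=\Omega(\alpha^2s)$. This is the order that Au-Yeung and Zanotti derived for their correlation threshold, and here it is necessary for every method. On the class of all dictionaries, the condition becomes $\beta^2=\Omega(\alpha^2s\log r)$.

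**Example 4** (Laplace coefficients) Here $R(x)\ge\sqrt r$ except with probability $\exp(-r^c)$, so $\Lambda\asymp L^2$. Under (M2), the density has total variation $O(\sqrt r)$. Theorem 1(b) then gives contribution (3).

## 4 Probabilistic Bounds

Write
$$q(u)=\mathbb P(|\xi|>u),\qquad \Psi(h)=r\,\mathbb E\min\{1,\xi^2/h^2\}.$$
In Sects. 4, 5 and 6.1 we fix $\epsilon,\gamma\in(0,1)$, let constants depend on them, and assume $S_k\ge r^{-(1-\gamma)L}$. Thus $L\le\Lambda\le L^2$. Put $\omega=(2/S_k)^{1/L}$, so that $1\le\omega\le\min\{e^{\Lambda/L},2r^{1-\gamma}\}$.

We first extract a spike size $T$ and a background size $h$.

**Proposition 1** *There is $T\ge r^{-1/2}$ such that, with $h=T\sqrt{\omega k}/L$,*
$$q(T)\le r^{-10},\qquad\mathbb P(|\xi|\ge T)\ge e^{-10\Lambda},\qquad\mathbb P\Big(\sum_{j\ge2}x(j)^2\le Lh^2\Big)\ge\tfrac14e^{-\Lambda},\tag{4}$$
$$F(v)\le8\Lambda(1+v^2h^2)/r\quad\text{for all real }v.\tag{5}$$

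*Proof* By (1), the event $\{x\ne0,\ R(x)\le\omega k/L\}$ has probability at least $S_k-\omega^{-L}=S_k/2$. Let $T_0$ be a median of $\|x\|_\infty$ conditional on this event. Union bounds over the position of the largest entry show that each of the events
$$\{|\xi|\ge T_0\},\qquad\Big\{\sum_{j\ge2}x(j)^2\le\omega kT_0^2/L\Big\}$$
has probability at least $S_k/(4r)=e^{-\Lambda}/4$.

Let $T_1$ be the least $u$ with $q(u)\le r^{-10}$. Then $\mathbb P(|\xi|\ge T_1)\ge r^{-10}$. By (M2), $\mathbb P(|\xi|\ge r^{-1/2})\ge1/(2r)$, so $T_1\ge r^{-1/2}$. The choice $T=\max\{T_0,T_1\}$ gives (4).

The last part of (4) implies $(\mathbb Ee^{-\xi^2/h^2})^{r-1}\ge e^{-2\Lambda}/4$. Since $1-e^{-u}\ge0.6\min\{1,u\}$, we get $\Psi(h)\le4\Lambda$. Finally, $1-\cos v\xi\le2(1+v^2h^2)\min\{1,\xi^2/h^2\}$. □

We choose $\tau=\sqrt{k/\Lambda}\,/h$. Then $\tau h\le1$, $\tau T\le\sqrt L$, and
$$F(\tau v)\le r^{-1/2}\quad\text{for }|v|\le r^{1/8}.\tag{6}$$

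**Proposition 2** *Let $D\in\mathcal D_k$, and let $B$ be a constant. With probability at least $1-2e^{-B\Lambda}$, the frequency $t=\tau g$ satisfies $\|t\|_2\le r^2$ and*
$$\mathbb E_x\cos\langle t,Dx\rangle=e^{-\psi(t)}\ge e^{-16(3+4B)\Lambda}.$$

*Proof* Except with probability $\exp(-r^{1/5})$, we have $\|g\|_2\le r$ and $|\langle a_j,g\rangle|\le r^{1/8}$ for all $j$. The bound on $\|t\|_2$ follows, and (6) gives the equality. By (5) and $f\le2F$,
$$\psi(t)\le16\Lambda\Big(1+\frac k\Lambda\cdot\frac{\|D^Tg\|_2^2}r\Big).$$
Gaussian concentration gives $\|D^Tg\|_2\le\sqrt r+\sqrt{2B\Lambda r/k}$, except with probability $e^{-B\Lambda}$. □

## 5 The Degree of the Test

Identity (2) is useful only if $c_m$ is not too small for some large $m$. The terms of the logarithm can cancel in any given coefficient, so we prove that they cannot cancel in all of them. Set $M=300/(\gamma\epsilon^2)$, and let $m_0$ be the least even integer with $m_0\ge ML$.

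We use Bernstein's lemma and the two-constants theorem in the following forms (Ransford 1995).

**Lemma 1** *(i) If a polynomial of degree at most $m$ is bounded by $b$ on $[-V,V]$, its modulus at any $w\in\mathbb C$ is at most $be^{m|w|/V}$.*

*(ii) Let $\Omega\subset\mathbb C$ be a bounded domain containing a closed segment $I$ of positive length and a compact set $I'$. There is $\sigma>0$, unchanged by rescaling, with the following property. If a holomorphic function is bounded by $G\ge1$ on $\Omega$ and by $\delta\le1$ on $I$, then it is bounded by $\delta^\sigma G$ on $I'$.*

**Proposition 3** *There is a constant $A\ge1$ such that every real polynomial $P$ of degree less than $m_0$ satisfies*
$$\max_{|v|\le\tau\sqrt\Lambda}|f(v)-P(v)|>e^{-A\Lambda}.$$

*Proof* Put $V=\tau\sqrt\Lambda=\sqrt k/h$, $B=10M/\gamma$ and $m_1=Km_0$. The integer $K$ is chosen in Step 3, in terms of $B$ alone, and $A$ is chosen afterwards. Let $\delta=e^{-A\Lambda}$, and suppose that $|f-P|\le\delta$ on $[-V,V]$. By (5), on this interval $1-F=e^{-f}$ and $|P|\le r^{-1/2}$.

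*Step 1: the law is almost bounded.* Let $p=\lceil2A\Lambda/L\rceil$ and $N=pm_0$. The polynomial $\sum_{i<p}(-P)^i/i!$ has degree less than $2N$ and is within $4\delta$ of $1-F$ on $[-V,V]$. A difference of order $2N$ annihilates it. Hence, for $0\le v\le V/N$,
$$\mathbb E\sin^{2N}(v\xi/2)=4^{-N}\sum_{|j|\le N}(-1)^j\binom{2N}{N+j}\big(1-F(jv)\big)\le4\delta.$$
If $|\xi|>U:=\pi N/V$, the average of $\sin^{2N}(v\xi/2)$ over these $v$ is at least $1/(4\sqrt N)$. Thus $q(U)\le16\sqrt N\delta$.

Let $\zeta=\xi1_{|\xi|\le U}$, with moments $\mu_l$ and cumulants $\kappa_l$. For large $A$, (4) gives $\mathbb P(|\zeta|\ge T)\ge e^{-11\Lambda}$.

*Step 2: its high cumulants are small.* Since $U\ge h$ and $\Psi(h)\le4\Lambda$, we have $\mathbb E\zeta^2\le4\Lambda U^2/r$. On the complex disc $|v|\le\rho:=L/(2U)$, it follows that $|\mathbb Ee^{iv\zeta}-1|\le4\Lambda r^{-1/2}$. On the same disc, Lemma 1(i) gives $|P|\le1$.

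The function $\log\mathbb Ee^{iv\zeta}+P(v)$ is therefore bounded by $2$ on the disc. On the real diameter, which lies in $[-V,V]$, it is bounded by $\delta+4q(U)\le\sqrt\delta$. Lemma 1(ii) and Cauchy's estimate on $|v|=\rho/2$ give
$$|\kappa_l|/l!\le2\delta^{c}(2/\rho)^l\qquad(l\ge m_0),\tag{7}$$
where $c$ is absolute.

Let $Q(w)=\sum_{l=2}^{m_1}\mu_lw^l/l!$, and define $z>0$ by $Q(z)=\theta:=1/(2m_1)$. All coefficients of $Q$ are non-negative, and the term $l=m_0$ shows that
$$z\le m_0e^{11\Lambda/m_0}/T.\tag{8}$$
Consequently
$$\frac{2z}\rho\le4\pi\,\frac{m_0}L\,\frac NL\,\sqrt\omega\,e^{11\Lambda/m_0}\le Ae^{C\Lambda/L},$$
with $C$ independent of $A$. For $m_0\le l\le m_1$, (7) now bounds $|\kappa_l|z^l/l!$ by $\exp\{(-cA+C+C\log A)\Lambda\}$. We choose $A$ so large that
$$|\kappa_l|z^l/l!\le2^{-m_1}\qquad(m_0\le l\le m_1).\tag{9}$$

Up to order $m_1$, the Taylor coefficients of $\log(1+Q)$ are $\kappa_l/l!$. On $|w|\le z$ we have $|\log(1+Q)-Q|\le\theta^2$. Some term $\mu_lz^l/l!$ is at least $\theta/m_1=2\theta^2$, and for this $l$ Cauchy's estimate gives $|\kappa_l|z^l/l!\ge\theta^2$. By (9), $l<m_0$. Thus $P_0(w)=\sum_{1\le l<m_0}\kappa_lw^l/l!$ satisfies
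$$\max_{|w|=z}|P_0(w)|\ge\theta^2.\tag{10}$$

*Step 3: continuation along the imaginary axis.* Put $\phi(w)=\mathbb E[e^{w\zeta};\,|\zeta|\le m_1/z]$. For $0\le l\le m_1$,
$$\mathbb E\big[|\zeta|^l;\,|\zeta|>m_1/z\big]\le\mu_{m_1}(m_1/z)^{l-m_1}\le(m_1/z)^l\,m_1!/m_1^{m_1}.$$
For $|w|\le z/8$, it follows that
$$|\phi(w)-1-Q(w)|\le\frac{m_1!}{m_1^{m_1}}e^{m_1/8}+\sum_{l>m_1}\frac{(m_1/8)^l}{l!}\le2^{1-m_1}.$$
The $l$th Taylor coefficient of $\log(1+Q)$ has modulus at most $z^{-l}$. Together with (9), this shows that $|\log\phi-P_0|\le2^{3-m_1}$ on $|w|\le z/8$.

Consider the rectangle of points $a+ib$ with $|a|<z/16$ and $|b|<2Bz$. By (8),
$$z^2h^2\le(m_0/L)^2k\,\omega\,e^{22\Lambda/m_0}\le CLr^{1-0.9\gamma}.$$
So (5) gives $|\phi(ib)-1|\le F(b)+2^{-m_1}\le r^{-0.8\gamma}$. By Cauchy–Schwarz and symmetry,
$$|\phi(a+ib)-\phi(ib)|^2\le\phi(2a)-2\phi(a)+\phi(0)\le\phi(2a)-\phi(0)\le2\theta.$$
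Hence $\log\phi-P_0$ is holomorphic on the rectangle, where it is bounded by $1+m_0(3B)^{m_0}\le(4B)^{m_0}$.

If $K$ is large enough, Lemma 1(ii) gives $|\log\phi(ib)-P_0(ib)|\le1/r$ for $|b|\le Bz$. Then $|P_0(ib)|\le r^{-0.7\gamma}$ for these $b$. Lemma 1(i) yields
$$\max_{|w|=z}|P_0(w)|\le r^{-0.7\gamma}e^{m_0/B}\le r^{-\gamma/2}.$$
This contradicts (10), because $\theta^2\ge cL^{-2}$. □

**Definition 1** Let $U_i=r^{4i}T$. The law $\nu$ is *very heavy* if, for some $i\ge0$,
$$q(U_{i+1})\ge e^{-6A\Lambda}\qquad\text{and}\qquad q(U_i)\le r\,q(U_{i+1}).$$

**Proposition 4** *If $\nu$ is not very heavy, there is an even $m$ with $m_0\le m\le e^{60A\Lambda}$ and $|c_m|\ge e^{-36A\Lambda}$.*

*Proof* By induction, $q(U_i)\le\max\{r^{-10-i},e^{-6A\Lambda}\}$. Hence $q(u)\le(T/u)^{1/4}+e^{-6A\Lambda}$ for all $u>0$. Also $|f(v)-f(v')|\le2u|v-v'|+4q(u)$. Taking $u=T(T|v-v'|)^{-4/5}$ and using $\tau T\le\sqrt L$, we obtain
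$$|f(\tau v)-f(\tau v')|\le6(\sqrt L\,|v-v'|)^{1/5}+4e^{-6A\Lambda}.\tag{11}$$

By Cramér's inequality $|H_l(v)|\le2e^{v^2/4}$, the polynomial $\sum_{l<m_0}c_lH_l$ is $e^{2\Lambda}$-Lipschitz on $[-\sqrt\Lambda,\sqrt\Lambda]$. By Proposition 3 and (11), it differs from $f(\tau\,\cdot)$ by at least $e^{-A\Lambda}/2$ on a subinterval of length $e^{-7A\Lambda}$. Therefore
$$\sum_{l\ge m_0}c_l^2\ge e^{-11A\Lambda}.$$

Let $\bar m=e^{60A\Lambda}$, and let $v,v'$ be standard Gaussian variables with correlation $1-1/\bar m$. By (11),
$$\sum_{l\ge\bar m}c_l^2\le2\sum_lc_l^2\big(1-(1-1/\bar m)^l\big)=\mathbb E\big(f(\tau v)-f(\tau v')\big)^2\le CLe^{-12A\Lambda}.$$
The indices between $m_0$ and $\bar m$ thus contribute at least $e^{-11A\Lambda}/2$, and the claim follows. □

## 6 Proof of the Main Theorem

**Theorem 1** *Assume (M1) to (M3), let $1\le k\le L$, and let $r$ be sufficiently large.*

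*(a) For $\epsilon,\gamma\in(0,1)$ there is $C=C(\epsilon,\gamma)$ such that the following holds whenever $S_k\ge r^{-(1-\gamma)L}$. With parameters that do not depend on $D$, Algorithm 2 recovers each $D\in\mathcal D_k$ within $\epsilon$ with probability at least $1-r^{-2}$. It uses at most $(r/S_k)^C$ signals and operations.*

*(b) There is an absolute $c>0$ such that, for every $\nu$ and every $n\le(r/S_k)^c$, no estimator recovers each $D\in\mathcal D_k$ within $1/3$ with probability at least $2/3$.*

*For $k=L$ and any fixed $\mu>0$, part (b) remains true, with $c=c(\mu)$, on the dictionaries in $\mathcal D_L$ that have coherence at most $\mu$ and $\|D\|^2\le2r/d$. If $\nu$ has a density of total variation at most $r$, both lower bounds hold for exact data.*

**Corollary 1** *For a sequence of laws satisfying (M1) and (M2), and $1\le k=k(r)\le L$, the following are equivalent.*

*(i) Some estimator recovers each $D\in\mathcal D_k$ within $1/3$, with probability at least $2/3$, from $r^{O(1)}$ signals observed as in (M3).*

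*(ii) For every fixed $\epsilon$, Algorithm 2 recovers each $D\in\mathcal D_k$ within $\epsilon$, with probability at least $1-r^{-2}$, using $r^{O(1)}$ signals and operations.*

*(iii) For some $C$ and all large $r$, $\mathbb P(x\ne0,\ R(x)\le Ck/L)\ge r^{-C}$.*

*Proof* By Theorem 1, each of (i) and (ii) is equivalent to $S_k\ge r^{-O(1)}$. Condition (iii) gives $S_k\ge r^{-C}(1+C)^{-L}$. The converse follows from the first sentence of the proof of Proposition 1. □

**Remark 1** By (M2), every law has $S_k\ge\frac12(1+Lr)^{-L}=r^{-(1+o(1))L}$. This includes the Gaussian law, for which all orthogonal dictionaries produce the same distribution. So $1-\gamma$ cannot be replaced by any constant greater than $1$ in part (a).

**Plan of the Proof** For (a), it remains to show that every atom has a nearby candidate, and to control the estimation errors. For (b), we take two small blocks of atoms with the same moments up to order $cL$, and add the same random atoms to both. The matching moments hide the difference at low frequencies. When spikes are rare, the random atoms hide it at high frequencies.

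### 6.1 The Upper Bound

**Proposition 5** *Suppose that $\nu$ is not very heavy, let $m$ be as in Proposition 4, and let $n\ge r$. For a sufficiently large constant $C_1$, put*
$$\vartheta=\exp\big(-\tfrac14\epsilon^2\min\{m,C_1\Lambda\}\big).$$
*Call a unit vector $u$ good for $a_i$ if $\langle a_i,u\rangle^m\ge\vartheta$. For each $i$, the following hold.*

*(i) If $m>C_1\Lambda$, then with probability at least $e^{-C\Lambda}$ the direction of a signal is good for $a_i$, whatever its error.*

*(ii) If $m\le C_1\Lambda$, then with probability at least $e^{-C\Lambda}$ every vector within distance $1$ of $W(g)$ has a direction that is good for $a_i$.*

*Proof* (i) We first show that a coefficient of high degree forces large spikes. Let $p=\lceil80A\Lambda/L\rceil$ and $U=\sqrt m/(10p\tau)$. Put
$$\widetilde F(v)=\mathbb E[1-\cos v\xi;\,|\xi|\le U],\qquad\widetilde f=\sum_{l=1}^p\widetilde F^{\,l}/l.$$
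By (6), $|f(\tau v)-\widetilde f(\tau v)|\le4q(U)+r^{-p/2}$ for $|v|\le r^{1/8}$. Elsewhere the difference is at most $2^{p+2}$.

The function $\widetilde f(\tau v)$ is a superposition of waves $e^{iwv}$ with $|w|\le\sqrt m/10$, of total weight at most $2^{p+1}$. The $m$th Hermite coefficient of such a wave has modulus $|w|^me^{-w^2/2}/\sqrt{m!}\le6^{-m}$. Hence
$$|c_m|\le4q(U)+e^{-40A\Lambda}+\exp(-r^{1/5})+2^{p+1}6^{-m}.$$
For large $C_1$, this gives $q(U)\ge|c_m|/8$.

Now use (4) and Markov's inequality over the signs. With probability at least $q(U)e^{-\Lambda}/8$, we have $|x(i)|>U$ and $\|\sum_{j\ne i}x(j)a_j\|_2^2\le2Lh^2$. The observation error is at most $1/r\le h$. The direction $u$ of the signal then satisfies
$$1-\langle a_i,u\rangle^2\le\frac{4Lh^2}{U^2}=\frac{400Lp^2k}{\Lambda m}\le\frac{C_2\Lambda}m,$$
where $C_2$ does not depend on $C_1$. If $C_1\ge4C_2/\epsilon^2$, then $\langle a_i,u\rangle^m\ge e^{-C_2\Lambda}\ge\vartheta$.

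(ii) Changing the sign of an atom does not change $W$, so assume that $b_j=\langle a_i,a_j\rangle\ge0$ for all $j$. Put $\chi=\epsilon^2/16$ and write $g=g_0a_i+g^\perp$. With probability at least $e^{-Cm}$,
$$g_0\ge12\sqrt m/\chi\qquad\text{and}\qquad|\langle a_j,g^\perp\rangle|\le\sqrt m\ \text{ for all }j.$$
The roots of $H_{m-1}$ lie in $[-2\sqrt m,2\sqrt m]$. On this event, $\sqrt{(m-1)!}\,H_{m-1}(\langle a_j,g\rangle)$ is thus a product of $m-1$ factors, each within $g_0\chi/4$ of $g_0b_j$.

It follows that the atoms with $b_j\ge1-\chi$ have positive weights in $W(g)$, and that $a_i$ has weight at least $10^{m-1}\ge r^3$. The weight of each remaining atom has modulus at most $(1-\chi/2)^{m-1}\le r^{-3}$ times the weight of $a_i$. Any vector within distance $1$ of $W(g)$ therefore has a direction $u$ with $\langle a_i,u\rangle\ge1-2\chi\ge e^{-\epsilon^2/4}$. □

*Proof of Theorem 1(a)* Suppose first that $\nu$ is very heavy, with $i$ as in Definition 1. Take $n_0=\lceil L^2/q(U_{i+1})\rceil$ signals and the threshold $U_{i+1}/2$. The probability that some signal has two coefficients exceeding $U_i$ in modulus is at most $n_0r^2q(U_i)^2\le r^{-6}$. The probability that some atom never has a coefficient exceeding $U_{i+1}$ in modulus is at most $re^{-L^2}$. Outside these events, every signal is within $2rU_i$ of a multiple of an atom, and Step 1 recovers $D$ within $O(r^{-3})$.

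Otherwise, we choose four parameters in order.

*The number of candidates.* Take $n_0=\lceil e^{C\Lambda}\rceil$ so large that, except with probability $r^{-3}$, the event of Proposition 5 occurs at least once for every atom.

*The interpolation degree*, needed when $m\le C_1\Lambda$. For $J\ge m$, take the nodes $\rho_i=i/(100J)$, $0\le i\le J$. Choose weights $\lambda_i$ with $\sum_i\lambda_i\rho_i^l=1_{l=m-1}$ for $0\le l\le J$. Lagrange's formula gives
$$\sum_i|\lambda_i|\le100^m\sum_i\frac{(2J)^J}{i!\,(J-i)!}\le100^m(4e)^J.$$
By (3), $\sum_i\lambda_iG_{\rho_i}$ differs from $c_m\sqrt m\,W$ by at most $r100^m8^{-J}$ in $L^2$. Take $J=\lceil C\Lambda\rceil$ with $C$ large. By Markov's inequality, the resulting error in $W(g)$ is at most $\frac12$ for all $n_0$ draws, except with probability $r^{-3}$.

*The number of Gaussian draws.* The algorithms need at most $e^{C\Lambda}$ expectations. Each has the form $\mathbb E[\psi(t)Z]$, with $|\psi|\le r$ and $\mathbb E\|Z\|_2^2\le2r$, and is needed to accuracy $e^{-C\Lambda}$. By Chebyshev's inequality, $e^{C'\Lambda}$ fresh draws give half the permitted error in all of them, except with probability $r^{-3}$.

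*The number of signals.* Each frequency used has law $N(0,\tau^2I)$ and is independent of the signals. For a large constant $B$, Proposition 2 applies to all of them, except with probability $r^{-3}$. The observation errors change each cosine by at most $r^2/n$. By Hoeffding's inequality, for any prescribed $C''$, some $n=e^{O(\Lambda)}$ gives $|\widehat\psi-\psi|\le e^{-C''\Lambda}$ at all these frequencies, except with probability $r^{-3}$. By Markov's inequality, all empirical averages of $\|Z\|_2$ are at most $e^{C\Lambda}$, except with probability $r^{-3}$. So replacing $\psi$ by $\widehat\psi$ costs at most the other half of the permitted error.

With these choices, each $W(g)$ is estimated within $1$, and each sum in Algorithm 1 within $\vartheta/4$. Every atom has a good candidate, which is accepted and lies within $\epsilon$ of it up to sign. Conversely, an accepted $u$ has $\sum_j\langle a_j,u\rangle^m\ge\vartheta/4$, so
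$$\max_j|\langle a_j,u\rangle|\ge e^{-\epsilon^2/4}(4r)^{-1/m_0}\ge1-\epsilon^2/2.$$
Thus $u$ is within $\epsilon$ of an atom up to sign. The number of operations is $e^{O(\Lambda)}$. □

### 6.2 The Lower Bound

For the general statement, set $\mu=1$. For the statement about coherence, take $k=L$ and assume $\mu\le\frac12$. Put
$$d=2\lceil100k/\mu^2\rceil,\qquad K=202/\mu^2,$$
so that $d\le Kk$. Constants may now depend on $\mu$. The letters $h$, $T$, $m$ and $\lambda$ receive new values.

**Lemma 2** *There are $m\ge cL$ and two lists $\mathcal B,\mathcal B'$ of unit vectors in $\mathbb R^d$, of equal length at most $r^{1/6}$, on which every polynomial of degree less than $m$ has the same sum. Moreover:*

*(i) if $\mu=1$, then $\mathcal B$ contains the first coordinate vector, and all first coordinates in $\mathcal B'$ have modulus at most $\frac13$;*

*(ii) if $\mu\le\frac12$, the two lists together have coherence at most $\mu$.*

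*Proof* (i) Let $m=\lfloor L/20\rfloor$. We use the polynomial of Daubechies (1988),
$$\sum_ip_iz^i=(1-z)^m\sum_{i<m}\binom{m-1+i}iz^i.$$
Its coefficients are integers, with $p_0=1$, $p_1=\dots=p_{m-1}=0$ and $\sum|p_i|\le8^m$. On the unit sphere of $\mathbb R^3\subset\mathbb R^d$, inscribe a regular $m$-gon in the circle with first coordinate $1-2i/(3m)$. For $i=0$ this is a repeated point. Put $|p_i|$ copies of it in $\mathcal B$ or $\mathcal B'$, according as $p_i$ is positive or negative.

The sum of a polynomial of degree less than $m$ over the $i$th polygon is $m$ times its average over the circle. This is a polynomial in $i$ of degree less than $m$, and the factor $(1-z)^m$ ensures that the weights $p_i$ annihilate it.

(ii) Choose $b$ with $r^{1/6}/2<2^b\le r^{1/6}$, and independent uniform $v_1,\dots,v_d\in\mathbb F_2^{b+1}$. For $w\in\mathbb F_2^{b+1}$, form the vector $d^{-1/2}((-1)^{w\cdot v_i})_{i\le d}$. Assign it to a list according to the first bit of $w$. By Hoeffding's inequality, the coherence is at most $\mu$ with probability $1-o(1)$.

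A monomial has equal sums on the two lists unless $\sum_{i\in I}v_i=(1,0,\dots,0)$, where $I$ is the set of its variables of odd degree. For $m=\lceil cL\rceil$ and $c$ small, there are at most $(ed/m)^m\le r^{1/10}$ sets of size less than $m$. A union bound completes the proof. □

Complete both lists with the same independent *background atoms* $a=(u,u')/\sqrt2$, where $u,u'$ are independent and uniform on the unit sphere of $\mathbb R^{d/2}$. Call the resulting dictionaries $D$ and $D'$.

**Lemma 3** *A background atom satisfies, for all $t\in\mathbb R^d$,*
$$\mathbb Ee^{\langle t,a\rangle}\le e^{\|t\|_2^2/(2d)},\qquad|\mathbb Ee^{i\langle t,a\rangle}|\le(1+\|t\|_2^2/d^2)^{-d/10}.$$

*Proof* Let $\ell=d/2\ge100$. The even moments of a coordinate of $u$ are at most those of $N(0,1/\ell)$, which gives the first bound.

With $p=\ell/2-1$, that coordinate has characteristic function $\Omega(v)=p!\,(2/v)^pJ_p(v)=\prod_i(1-v^2/j_i^2)$. Here $|J_p|\le1$, the positive zeros $j_i$ exceed $p$, and $\sum j_i^{-2}=1/(2\ell)$ (Watson 1944). Thus $|\Omega(v)|\le e^{-v^2/(2\ell)}$ for $0\le v\le p$. For $v\ge p$, Stirling's formula gives $|\Omega(v)|\le(0.8p/v)^p$. In both ranges, $|\Omega(v)|\le(1+v^2/\ell^2)^{-\ell/5}$. Multiplying the bounds for $u$ and $u'$ proves the claim. □

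Put $\Gamma=\Lambda/10$ and $\lambda=\lfloor c_0\Gamma\rfloor$, where $c_0$ is a small constant. Until the last step of the proof, assume $\Lambda\ge C_0L$. The constant $C_0$ is chosen after $c_0$, and is large enough that $\lambda\ge KL\ge d$. By Remark 1, $\Gamma\le0.11L^2$.

**Proposition 6** *There is $h>0$ with $\Psi(h)=\Gamma$. For $T=e^{-\Gamma/L}h\sqrt{\Gamma L/k}$, we have $q(T)\le e^{-2\Gamma}$.*

*Proof* By (M2), $rq(0)\ge\frac12$. If $rq(0)\le\Gamma$, then $x$ has exactly one non-zero entry with probability at least $e^{-2\Gamma}/2$. This contradicts $S_k=re^{-10\Gamma}$. So $\Psi(0+)>\Gamma$, and $h$ exists by continuity.

With probability at least $e^{-2\Gamma}$, all of $x(2),\dots,x(r)$ have modulus at most $h$. Given this, their energy is at most $4\Gamma h^2$ with probability at least $\frac12$. If also $|x(1)|>T$, then $1+(L/k)R(x)\le5e^{2\Gamma/L}$. Hence $re^{-10\Gamma}\ge\frac12q(T)5^{-L}e^{-4\Gamma}$, which gives the claim. □

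**Proposition 7** *Let $\eta=e^{-\lambda}$, and let $w\sim N(0,\eta^2I/d)$ be independent of $x$. The total variation distance between the laws of $Dx+w$ and $D'x+w$, averaged over the background atoms, is at most $7e^{-\lambda}$.*

*Proof* *Step 1: low frequencies.* Set to zero the coefficients of the block that exceed $T$ in modulus. This changes the distance by at most $2r^{1/6}q(T)\le e^{-\lambda}$. Let $x_B$ be the truncated coefficient vector of the block. We have
$$\mathbb E[|\xi|;\,|\xi|\le T]\le\max\{h,T\}\sqrt{\Gamma/r}\le r^{-0.38}T.$$
By convexity of the exponential,
$$\mathbb E\exp\big(L\|x_B\|_1/(5T)\big)\le(1+r^{0.2-0.38})^{r^{1/6}}\le e.\tag{12}$$

Let $\Delta(t)$ be the difference between the characteristic functions of the two block contributions. By Lemma 2, their cumulants, and hence their moments, agree below order $m$. Taylor's theorem and (12) give $|\Delta(t)|\le2e(5T\|t\|_2/L)^m$. If $\|t\|_2\le\sqrt d/h$, the base of this power is at most $5e^{-\Gamma/L}\sqrt{K\Gamma/L}\le e^{-\Gamma/(2L)}$. Thus
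$$|\Delta(t)|\le e^{-c\Gamma}\quad\text{for }\|t\|_2\le\sqrt d/h.\tag{13}$$

*Step 2: removing the largest background coefficients.* List the moduli of the background coefficients as $v_1\ge v_2\ge\cdots$, breaking ties at random and padding with zeros. Put $b=hr^{-1/8}$ and $E_i=\eta^2+\sum_{l>i}v_l^2$. Except with probability $3e^{-\lambda}$,
$$v_l\le b\ \text{ for }l>r^{1/3},\qquad\sum_l\min\{1,v_l^2/h^2\}\ge\Gamma/2,\qquad v_l\le1\ \text{ for }l>\lambda.$$
Indeed, these follow from Chernoff bounds, since $rq(b)\le\Gamma r^{1/4}$, $\Psi(h)=\Gamma$, and $rq(1)\le\log2$ by (M2). Assume that they hold. Then $E_\lambda\le r$, and $E_i\ge\Gamma h^2/4$ for $i\le\Gamma/4$.

Let $\theta=1/(4K)$. Let $i_0$ minimize $e^{\theta i}E_i$ over $i\ge\lambda$, and put $V=E_{i_0}$. For small $c_0$,
$$i_0\le\lambda+\theta^{-1}\log(r/\eta^2)\le\Gamma/10,\qquad E_{i_0+j}\ge e^{-\theta j}V\quad(j\ge0).\tag{14}$$

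Condition on all the $v_l$, and on the positions and signs of the $i_0$ largest background coefficients. These coefficients translate both laws equally, so we discard them. The remaining background vector $x^\circ$ is a uniformly random signed arrangement of the remaining moduli. By convexity, it suffices to bound the distance between the two conditional laws. Denote their densities by $p$ and $p'$.

*Step 3: two independent arrangements rarely cancel.* Let $z$ be the difference between $x^\circ$ and a conditionally independent copy. Let $j$ count the positions at which both have modulus greater than $b$. Then $\mathbb P(j\ge l)\le(2r^{-1/3})^l\le r^{-l/4}$. Since $\theta d\le L/4$, this gives $\mathbb Ee^{\theta jd/2}\le2$.

Call an entry of $x^\circ$ small if its modulus is at most $2b$, and let $E$ be the energy of the small entries. At all but $j$ of the other positions, $|z(i)|\ge|x^\circ(i)|/2$. At a small entry, $|z(i)|\ge|x^\circ(i)|$ whenever the two random signs differ; here zero entries also carry random signs. By Hoeffding's inequality, the small entries with differing signs have energy at least $E/4-h^2$, except with probability $\exp(-r^{1/4}/8)$.

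Call the pair *typical* if this last event occurs and $j\le\Gamma/10$. An atypical pair has probability at most $2r^{-\Gamma/40}$. Let $Z$ be the energy of $z$ outside its 20 largest entries. For a typical pair,
$$\sum_i\min\{1,z(i)^2/h^2\}\ge\tfrac14\Big(\tfrac14\big(\tfrac\Gamma2-i_0-j\big)-1\Big)\ge\frac\Gamma{60},\tag{15}$$
and, by (14),
$$Z+\eta^2\ge\tfrac14\big(\tfrac14E_{i_0+j+20}-2h^2\big)\ge\tfrac1{32}e^{-\theta(j+20)}V.\tag{16}$$

*Step 4: the $L^2$ distance.* Put $\Pi(t)=\prod_i(1+z(i)^2\|t\|_2^2/d^2)^{-d/20}$. Apply Plancherel's theorem, and average over the background atoms using Lemma 3. This gives
$$\mathbb E\|p-p'\|_2^2\le\mathbb E_z\int|\Delta(t)|^2\,\Pi(t)^2\,e^{-\eta^2\|t\|_2^2/d}\,dt.$$
One factor $\Pi$ will make the integrand small, and the other will make it integrable.

For a typical pair, (15) gives $\Pi(t)\le e^{-\Gamma/2400}$ when $\|t\|_2\ge\sqrt d/h$. With (13), we get $|\Delta|^2\Pi\le e^{-c\Gamma}$ everywhere. For every pair, $|\Delta|^2\Pi\le4$.

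Next, sort the entries of $z$ by modulus and deal them cyclically into 20 classes. Each class has energy at least $Z/20$. Hence
$$\int\Pi(t)e^{-\eta^2\|t\|_2^2/d}\,dt\le\int\Big(1+\frac{(Z+\eta^2)\|t\|_2^2}{20d^2}\Big)^{-d}dt\le\Big(\frac{40\pi d}{Z+\eta^2}\Big)^{d/2}.$$
For typical pairs we use (16). For the others we use $(V/\eta^2)^{d/2}\le r^{2K\lambda}$. For small $c_0$, the result is
$$\mathbb E\|p-p'\|_2^2\le\Big(\frac{Cd}V\Big)^{d/2}\big(2e^{-c\Gamma}+8r^{2K\lambda-\Gamma/40}\big)\le\Big(\frac{Cd}V\Big)^{d/2}e^{-c'\Gamma},\tag{17}$$
where $C$ and $c'$ do not depend on $c_0$.

*Step 5: total variation.* Let $y^\circ=\sum_ix^\circ(i)a_i+w$. Averaging also over the atoms, Lemma 3 gives $\mathbb Ee^{\langle t,y^\circ\rangle}\le e^{V\|t\|_2^2/(2d)}$. Integrating over a Gaussian $t$ yields $\mathbb E\exp(d\|y^\circ\|_2^2/(4V))\le2^{d/2}$. So $\|y^\circ\|_2^2\le8V\lambda/d$, except with probability $e^{-\lambda}$.

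By (12), $\|x_B\|_1\le10T\lambda/L$, except with probability $e^{-\lambda}$. This bound is at most $\sqrt{V\lambda/d}$, because $V\ge\Gamma h^2/4$ and $\Gamma/L$ is large.

Thus, on average, each of $p,p'$ has mass at most $2e^{-\lambda}$ outside the ball of radius $4\sqrt{V\lambda/d}$. The ball has volume at most $(CV\lambda/d^2)^{d/2}$. By (17) and Cauchy–Schwarz, the mean $L^1$ distance inside the ball is at most
$$(C\lambda/d)^{d/4}e^{-c'\Gamma/2}\le e^{C\lambda-c'\Gamma/2}\le e^{-\lambda},$$
provided $c_0$ is small. Adding the errors from Steps 1, 2 and 5 proves the proposition. □

*Proof of Theorem 1(b)* For the background atoms, $\mathbb E\|\sum(a_ia_i^T-I/d)\|_F^2\le r$. With probability $1-o(1)$, all eigenvalues of $DD^T$ and $D'D'^T$ therefore lie in $[1,2r/d]$, and both dictionaries belong to $\mathcal D_k$. If $\mu\le\frac12$, Lemma 3 and a union bound show that, with probability $1-o(1)$, the two blocks and the background together have coherence at most $\mu$. Fix background atoms with these properties for which the distance in Proposition 7 is at most $14e^{-\lambda}$.

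In both cases of Lemma 2, some atom of $D$ has inner product at most $1/\sqrt2$ in modulus with every atom of $D'$. Since $\sqrt{2-\sqrt2}>\frac23$, no output recovers both dictionaries within $\frac13$.

Let $n\le e^{\lambda/2}$. Use independent copies of $w$ as errors, replacing a copy by $0$ if its norm exceeds $1/n$. By Markov's inequality, each replacement has probability at most $e^{-\lambda}$. The two laws of the whole sample are then at distance $O(ne^{-\lambda})=o(1)$. No estimator can succeed with probability $\frac23$ under both.

Suppose that $\nu$ has a density of total variation at most $r$. Adding $w$ to $Dx$ amounts to shifting $x$ by $D^T(DD^T)^{-1}w$, whose $\ell_1$ norm is at most $\sqrt r\|w\|_2$. This changes the law of a signal by at most $r^{3/2}\eta=o(1/n)$, and the same holds for $D'$. So the conclusion holds for exact data.

It remains to treat $\Lambda<C_0L$. It suffices to rule out $n\le r/2$ exact signals. Let $D$ be a uniformly random $r\times r$ orthogonal matrix. Let $P$ project onto a subspace of dimension $\lfloor r/2\rfloor$ containing $x_1,\dots,x_n$. Let $O$ be the identity on that subspace and a uniformly random orthogonal map on its complement.

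The dictionary $DO$ produces the same signals as $D$, and has the same joint law with the coefficients. Choose $j$ with $P_{jj}\le\frac12$. With probability $1-o(1)$, we have $|O_{ij}|\le|P_{ij}|+o(1)\le\frac12+o(1)$ for all $i$. Then no output recovers both $D$ and $DO$ within $\frac13$. The average success probability is therefore at most $\frac12+o(1)$. □

**Remark 2** The dictionaries in Proposition 7 have $d=O(\log r)$. Taking direct sums with further copies of $D$ changes neither the coherence, nor the ratio $r/d$, nor the distance between the two laws. For Laplace coefficients, the bound $r^{\Omega(\log r)}$ therefore also holds along a sequence of dictionaries with $r\le d^{1+\delta}$, for every fixed $\delta>0$.

## 7 Conclusion

Au-Yeung and Zanotti introduced a dominant coefficient as a favorable assumption for one algorithm. For independent coefficients with a common symmetric law, an occasional spike is necessary and sufficient for polynomial worst-case recovery on $\mathcal D_k$, $k\le\log r$, at fixed accuracy and inverse-polynomial precision. When $S_k\ge r^{-(1-\gamma)\log r}$, the spike index determines both the number of signals and the running time up to a polynomial.

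The exponents in the upper bound are large, and the algorithm is tuned to the law, so it is not a practical method. The theorem does not cover dependent coefficients, such as the original model with exactly one spike per signal. Nor does it give matching bounds on the smaller classes with $k\gg\log r$. Both are natural next questions.
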